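\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\def\rr{{\mathbb R}}
\def\zz{{\mathbb Z}}
\def\nn{{\mathbb N}}
\def\ff{{\mathbb F}}
\def\kk{{\mathbb K}}
\def\eps{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{\bf The Asymptotic Normalized Linear Complexities of All Sub-multisequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $a\in(\ff_q^M)^\infty$ be a multisequence whose $M$ power series, together with $1$, are linearly independent over $\ff_q(x)$. For a nonempty set $T$ of its sequences, let $I_T$ and $S_T$ be the $\liminf$ and $\limsup$ of their normalized joint linear complexity. We show that a family $(I_T,S_T)_T$ occurs if and only if
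\[\frac{|T|}{|T|+1}\le S_T\le1,\qquad |T|(1-S_T)\le I_T\le1-\frac{S_T}{|T|},\]
and, whenever $T\subset T'$,
\[S_T\le S_{T'},\qquad I_T\le I_{T'}\le 1-\frac{1-I_T}{|T'\setminus T|+1}.\]
We compute the Hausdorff dimension of the set of such multisequences with a given family. More generally, for vectors with linearly independent coordinates over $\ff_q((x^{-1}))$ or $\rr$, we determine the joint spectrum of the ordinary intermediate Diophantine exponents of all rational projections. This extends a theorem of Roy.

{\bf Keywords:} Linear complexity, multisequence, transference inequalities, successive minima, Hausdorff dimension.
\end{abstract}

\section{Introduction}

Let $a=(a_{m,t})\in(\ff_q^M)^\infty$ be a multisequence, with power series
\[G_m=\sum_{t\ge1}a_{m,t}x^{-t},\qquad 1\le m\le M.\]
We call $a$ {\it independent} if $1,G_1,\dots,G_M$ are linearly independent over $\ff_q(x)$. Each nonempty $T\subseteq\{1,\dots,M\}$ selects a {\it sub-multisequence}. Its linear complexity $L_T(n)$ is the least degree of a nonzero polynomial $Q$ such that $G_m=P_m/Q+o(x^{-n})$ for all $m\in T$, with suitable polynomials $P_m$. Put
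\[I_T:=\liminf_{n\to\infty}\frac{L_T(n)}n,\qquad S_T:=\limsup_{n\to\infty}\frac{L_T(n)}n.\]

Vielhaber and Canales Chac\'on \cite{VC} found the range of one such pair. For $K=|T|$ it is the triangle
\begin{equation}\label{tri}
\frac K{K+1}\le S_T\le1,\qquad K(1-S_T)\le I_T\le1-\frac{S_T}K .
\end{equation}
An independent multisequence thus marks $2^M-1$ points in these overlapping triangles. We ask which configurations of points occur. For instance, how far can the point move when one sequence is added, and how atypical can a multisequence be if all its proper parts are typical?

In Section 2 we express $I_T$ and $S_T$ by successive minima. This places them in an array of exponents indexed by all rational subspaces, which is also defined for real vectors.

In Section 3 we derive inequalities for this array. For $T\subset T'$ they give
\begin{gather}
I_T\le I_{T'},\qquad S_T\le S_{T'},\label{mono}\\
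1-I_T\le(|T'\setminus T|+1)(1-I_{T'}).\label{link}
\end{gather}

Section 4 contains the main result, Theorem \ref{main}: there are no other restrictions, either on the array or on the family $(I_T,S_T)_T$. Section 5 gives the exact Hausdorff dimension belonging to each array and each family.

The closest earlier work concerns one vector, without its projections. Under the translation of Section 2, \eqref{tri} is Khintchine's transference principle. Schmidt \cite{Schmidt} and Laurent \cite{Laurent} refined that principle to inequalities between intermediate exponents, and Roy \cite{Roy} proved that these describe the whole spectrum over $\rr$. He used the parametric geometry of numbers of Schmidt and Summerer \cite{SS}, which also has a function field version \cite{RW} and a dimension theory \cite{DFSU}. The realization theorems of that theory prescribe the minima of one lattice, whereas we must control all its sublattices together. We therefore use a random construction, which gives Roy's spectrum of ordinary exponents as a special case. Inequalities between the exponents of a real vector and of a subvector were studied by Schleischitz \cite{Sch1}, and \eqref{link} itself is a short consequence of the Schmidt--Laurent inequalities. Our contribution is that the list is complete, together with the dimension formula.

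\section{Successive Minima of Multisequences}

We treat two cases together:
\begin{itemize}
\item[(F)] $R=\ff_q[x]$ and $\kk=\ff_q((x^{-1}))$, with $|g|=q^{\deg g}$;
\item[(R)] $R=\zz$ and $\kk=\rr$, where we put $q=x=2$.
\end{itemize}
Logarithms are to base $q$, and $t_+=\max(t,0)$. Vectors carry the maximum norm $|\cdot|$, balls are closed and have positive radius, and $\vol$ is Haar measure. We write $A\ll B$ for $A=O(B)$.

Let $N=M+1\ge2$. A vector $\xi=(\xi_0,\dots,\xi_M)\in\kk^N$ is {\it independent} if $\xi\cdot y\ne0$ for all nonzero $y\in R^N$. A subspace of $\kk^N$ is {\it rational} if it is spanned by vectors of $R^N$. The letters $U,V$ denote nonzero rational subspaces, of dimensions $u,v$, and $U_R=U\cap R^N$. For $n\in\nn_0$ consider the norm
\[\|y\|_n=\max(|y|,\ q^n|\xi\cdot y|).\]
Let $0\le w_1(U,n)\le\dots\le w_u(U,n)$ be the logarithms of the successive minima of $U_R$ for this norm, and put
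\[\sigma_j(U,n)=\sum_{i\le j}w_i(U,n),\qquad Y_U(n,d)=\{y\in U_R:\|y\|_n\le q^d\}.\]
Each $\sigma_j(U,n)$ is continuous in $\xi$. We use two classical facts.

\smallskip\noindent
1. For real $d$, with constants depending only on $N$ and $q$,
\begin{equation}\label{count}
\log\#Y_U(n,d)=\sum_i(d-w_i)_++O(1)=\max_{0\le j\le u}\bigl(jd-\sigma_j(U,n)\bigr)+O(1).
\end{equation}
Taking $\xi=0$ gives the same for the norm $|\cdot|$. In case (R) the lower bound is elementary and the upper bound is in \cite{Henk}. In case (F) the minima are attained by an orthogonal basis \cite{Mahler}, so that $\dim_{\ff_q}Y_U(n,d)=\sum_i(d-w_i+1)_+$ for $d\in\zz$.

\smallskip\noindent
2. Let $W$ be a rational subspace of dimension $j$. Let $\hgt W\ge0$ be the sum of the logarithms of the minima of $W_R$ for $|\cdot|$. Define $\ord W$ by $q^{-\ord W}=\max\{|\xi\cdot y|:y\in W,\ |y|\le1\}$. Passing from $|\cdot|$ to $\|\cdot\|_n$ divides the volume of the unit ball of $W$ by $q^{(n-\ord W)_++O(1)}$. Minkowski's second theorem, or Mahler's analogue \cite{Mahler}, therefore gives
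\begin{equation}\label{height}
\sigma_j(W,n)=\hgt W+(n-\ord W)_++O(1),
\end{equation}
again with constants depending only on $N$ and $q$.

\begin{definition}{\it Array of Exponents}\\
For independent $\xi$ and $0\le j\le u$ we put
\[\psi_j(U):=\liminf_{n\to\infty}\frac{\sigma_j(U,n)}n .\]
\end{definition}

By \eqref{height} we have $\sigma_u(U,n)=n+O(1)$, so $\psi_u(U)=1$. Multiplying $\xi$ by a nonzero scalar does not change the array. In case (R), $\psi_j(U)=1/(1+\omega_{u-1-j})$ for $1\le j<u$, where $\omega_0,\dots,\omega_{u-2}$ are Laurent's exponents of the projection $(\xi\cdot b_1,\dots,\xi\cdot b_u)$ given by a basis $b_1,\dots,b_u$ of $U_R$ \cite[Prop.~3.1]{Roy}.

Let $U_T$ be the coordinate subspace belonging to $\{0\}\cup T$. The connection between linear complexity and lattice reduction is well known \cite{WZP}. We need it in the following form.

\begin{proposition}\label{dict}
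Let $a$ be independent and $\xi=(1,G_1,\dots,G_M)$. Then
\[I_T=\psi_{|T|}(U_T),\qquad S_T=1-\psi_1(U_T).\]
\end{proposition}

\begin{proof}
We may assume $T=\{1,\dots,M\}$ and omit $U_T$ from the notation. The integers $w_i(n)$ are nondecreasing in $n$ and have sum exactly $n$ \cite[Thm.~A]{RW}. Hence exactly one of them grows from time $n$ to $n+1$. Call its value at time $n$ $w(n)$. By Fact 1, $Y(n,d)=Y(n+1,d)$ for an integer $d$ if and only if $d<w(n)$.

Let $0\le l<n$ and $d=n-l-1$. For polynomials $y_1,\dots,y_M$ of degree at most $d$, let $c_t(y)$ be the coefficient of $x^{-t}$ in $\sum y_mG_m$. Then $Y(n,d)$ is defined by $c_1=\dots=c_l=0$, with $y_0$ determined by the other coordinates. For $Y(n+1,d)$ we add the condition $c_{l+1}=0$. The two spaces agree if and only if $c_{l+1}$ is an $\ff_q$-linear combination of $c_1,\dots,c_l$. This says that, for some monic $Q$ of degree $l$, the coefficients of $x^{-1},\dots,x^{-(n-l)}$ vanish in every $QG_m$, that is, $L_T(n)\le l$. Since $L_T(n)$ and $w(n)$ lie in $[0,n]$, we obtain $L_T(n)=n-w(n)$.

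From $w_1(n)\le w(n)\le w_N(n)$ we get
\[\liminf w(n)/n\ge\psi_1,\qquad \limsup w(n)/n\le\limsup w_N(n)/n=1-\psi_M.\]
Independence gives $w_1(n)\to\infty$. At the first time $n'\ge n$ at which $w_1$ grows, $w(n')=w_1(n)$. At the last time $n''<n$ at which $w_N$ grew, $w(n'')=w_N(n)-1$, and $n''\to\infty$ with $n$. So both inequalities are equalities.
\end{proof}

In case (R) we take these formulas as the definition of $I_T$ and $S_T$. Then $I_T=1/(1+\lambda_T)$ and $S_T=\omega_T/(1+\omega_T)$, where $\lambda_T$ and $\omega_T$ are the simultaneous and the linear form exponent of $(G_m)_{m\in T}$.

\begin{proposition}\label{typ}
For a ball $B_0$, $1\le i<v$ and $\eps>0$,
\[\vol\{\xi\in B_0:\sigma_i(V,n)\le(i/v-\eps)n\}\ll q^{-\eps n}.\]
\end{proposition}

\begin{proof}
For uniform $\xi\in B_0$, the event $|\xi\cdot y|\le r$ has probability $\ll r/|y|$. Since $v\ge2$,
\begin{equation}\label{sum}
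\sum_{y\in V_R,\ 0<|y|\le q^d}\frac{q^{d-n}}{|y|}\ll q^{vd-n}.
\end{equation}
Thus $\#Y_V(n,n/v)$ has bounded mean. On the set in question it is $\gg q^{\eps n}$ by \eqref{count}. Apply Markov's inequality.
\end{proof}

\section{Sub-multisequences I:\\ Joint Bounds for $\liminf$ and $\limsup$}

\begin{definition}{\it Admissible Arrays}\\
An array of numbers $\psi_j(U)\in[0,1]$, $0\le j\le u$, with $\psi_0(U)=0$ and $\psi_u(U)=1$, is {\it admissible} if the following hold for all $U$.
\begin{itemize}
\item[(A)] $\psi_j(U)/j$ is nondecreasing for $1\le j\le u$, and $(1-\psi_j(U))/(u-j)$ is nondecreasing for $0\le j<u$.
\item[(B)] If $V\subset U$ has codimension one and $1\le j<u$, then
\[\psi_{j-1}(V)\le\psi_j(U)\le\psi_j(V).\]
\end{itemize}
\end{definition}

Condition (A) is the set of Schmidt--Laurent inequalities, in the form given in \cite[Section 6]{Roy}. Condition (B) says that the exponents interlace.

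\begin{lemma}\label{nec}
The array of every independent $\xi$ is admissible.
\end{lemma}

\begin{proof}
The mean of the $j$ smallest $w_i$ and the mean of the $u-j$ largest are both nondecreasing in $j$. Together with $\sigma_u=n+O(1)$ this gives (A).

The right half of (B) follows from $V_R\subset U_R$. For the left half, define $V$ in $U$ by a linear form over $R$. For $d\ge0$ this form takes $\ll q^d$ values on $Y_U(n,d)$. Taking differences within a largest fibre gives $\#Y_U(n,d)\ll q^d\,\#Y_V(n,d+1)$. Choose $d=w_{j-1}(V,n)$, or $d=0$ if $j=1$. Then \eqref{count} yields
\[jd-\sigma_j(U,n)\le d+(j-1)d-\sigma_{j-1}(V,n)+O(1).\qedhere\]
\end{proof}

\begin{definition}{\it Demands}\\
A {\it demand} is a triple $\alpha=(U,j,\rho)$ with $1\le j<u$ and $0\le\rho\le j/u$. An array {\it meets} it if $\psi_j(U)\le\rho$. For any $V$ and $1\le i<v$ put $j'=\dim(U\cap V)-(u-j)$ and
\[\Pi_\alpha(V,i)=\begin{cases}
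i/v,& j'\le0,\\
\min\bigl(i/v,\ i\rho/j'\bigr),& i\le j',\\
\min\bigl(i/v,\ 1-(1-\rho)\frac{v-i}{v-j'}\bigr),& 0<j'\le i.
\end{cases}\]
\end{definition}

Note that $j'<v$ and $\Pi_\alpha(U,j)=\rho$. The numbers $\Pi_\alpha(V,i)$ are the unavoidable side effects of the demand.

\begin{lemma}\label{side}
An admissible array that meets $\alpha$ satisfies $\psi_i(V)\le\Pi_\alpha(V,i)$ for all $V$ and $1\le i<v$.
\end{lemma}

\begin{proof}
By (A), $\psi_i(V)\le i/v$. Let $j'\ge1$. Descend from $U$ to $U\cap V$ with the left half of (B), and ascend to $V$ with the right half. This gives $\psi_{j'}(V)\le\psi_{j'}(U\cap V)\le\psi_j(U)\le\rho$. Now use the first part of (A) if $i\le j'$, and the second part if $i\ge j'$.
\end{proof}

\begin{theorem}\label{bounds}
For independent $(1,G_1,\dots,G_M)$, the family $(I_T,S_T)_T$ satisfies \eqref{tri}, \eqref{mono} and \eqref{link}.
\end{theorem}

\begin{proof}
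Use Proposition \ref{dict} and Lemma \ref{nec}. Condition (A) for $U_T$ gives \eqref{tri}, and repeated use of (B) gives \eqref{mono}. Lemma \ref{side} with $\alpha=(U_T,|T|,I_T)$, $V=U_{T'}$ and $i=|T'|$ gives \eqref{link}.
\end{proof}

Inequality \eqref{link} does not follow from the others. For $M=3$, assign $(0,1)$ to every proper $T$ and $(2/3,1)$ to the full set. Then \eqref{tri} and \eqref{mono} hold, but \eqref{link} requires $I_{\{1,2,3\}}\le1/2$.

\section{Sub-multisequences II:\\ Existence of Multisequences\\ for Every Allowed Family}

We now show that any countable set of demands can be met with no side effects beyond those of Lemma \ref{side}.

{\it Outline of the Construction}: As in \cite{VC} and \cite{Roy}, we string together excursions that start and end in the typical state. Each excursion serves one demand $(U,j,\rho)$. It makes $\xi$ almost vanish on a $j$-dimensional subspace of $U$, which we choose as the kernel of a random matrix over $R$. This randomness controls the effect on the other subspaces $V$.

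We first need a lemma on such matrices. Its gcd estimate is an elementary form of the Ekedahl--Poonen sieve. The averaging over residue classes is the one used for the good lattice points of Korobov and Hlawka.

\begin{lemma}\label{matrix}
Fix $k,c\ge1$ and $0<\eta\le1$. Let $Z$ be uniform among the $k\times c$ matrices over $R$ with entries of absolute value at most $q^D$. With probability tending to $1$ as $D\to\infty$, the following hold.

$(i)$ If $c\le k$, then $|Zy|\ge q^{(1-\eta)D}|y|$ for all $y\in\kk^c$.

$(ii)$ If $c>k$, then the first $k$ columns satisfy $(i)$, the gcd $g$ of the $k\times k$ minors satisfies $|g|\le q^{\eta D}$, and for all $d,s\in\nn_0$
\[\#\{y\in R^c:|y|\le q^d,\ |Zy|\le q^s\}\le q^{\eta(D+d+s)}\bigl(1+q^{(c-k)d+k(s-D)}\bigr).\]
\end{lemma}

\begin{proof}
$(i)$ The matrix $x^{-D}Z$ converges in law to a uniform matrix $A$ in the unit ball. The continuous function $\min_{|y|=1}|Ay|$ is almost surely positive.

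$(ii)$ Put $\beta=\eta/(10k)$. Recall that a nonzero element of $R$ of size $q^{O(D)}$ has $q^{o(D)}$ divisors. For $1\le i\le k$, let $g_i$ be the gcd of the maximal minors of the top left $i\times(i+1)$ block, and let $g_0=1$. By $(i)$ we may assume that the top left $i\times i$ minor $b$ is nonzero. It is a multiple of $g_i$.

Fix all entries of the block except $t=Z_{i,i+1}$. The other maximal minors have the form $\pm b't+b''$, where $b'$ runs over the minors defining $g_{i-1}$. For a divisor $r$ of $b$, the condition $r\mid g_i$ therefore confines $t$ to one class modulo $r/\gcd(r,g_{i-1})$. If $|r|>q^{\beta D}|g_{i-1}|$, this has probability $\ll q^{-\beta D}$. Summing over $r$, we find that $|g_i|\le q^{i\beta D}$ for all $i\le k$ with probability tending to $1$. As $g\mid g_k$, this bounds $g$.

Write $Z=(Z_1\,|\,Z_2)$ with $Z_1$ square, and $y=(y^1,y^2)$ accordingly. Fix a matrix $Z_1$ that satisfies $(i)$ with $\beta$ in place of $\eta$ and has $|g_{k-1}|\le q^{(k-1)\beta D}$. There are $\ll q^{k\beta D}(1+q^{k(s-D)})$ solutions with $y^2=0$.

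Let $\Gamma=R^k/Z_1R^k$. Each class of $\Gamma$ contains $\ll q^{k\beta D}$ vectors of norm at most $q^D$. By the Smith normal form, multiplication by $r\ne0$ on $\Gamma$ has a kernel of size at most $|g_{k-1}|\cdot|\gcd(r,\det Z_1)|$. So if $r$ is a nonzero coordinate of $y^2$, the vector $Z_2y^2$ falls into a given class with probability
\[\ll q^{(2k-1)\beta D-kD}\,|\gcd(r,\det Z_1)|.\]
A solution $y$ is determined by $y^2$ and $z=Zy$, and it requires $Z_2y^2=z$ in $\Gamma$. There are $\ll q^{ks}$ vectors $z$, and the divisor bound gives
\[\sum_{0<|r|\le q^d}|\gcd(r,\det Z_1)|\ll q^{d+\beta D}.\]
Hence the expected number of solutions with $y^2\ne0$ is $\ll q^{\eta D/5}q^{(c-k)d+k(s-D)}$. By Markov's inequality, the claim fails for a given $(d,s)$ with probability $\ll q^{-4\eta D/5-\eta(d+s)}$. Sum over $d$ and $s$.
\end{proof}

For one excursion we use a basis of $R^N$ in which $U$ is spanned by the first $u$ coordinates. We write $y=(y',y'')$ and $\xi=(\xi',\xi'')$ accordingly.

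\begin{algorithm}\label{alg} {\tt excursion}\\
{\tt INPUT} a demand $(U,j,\rho)$ with $\rho>0$, and $D\in\nn$\\
$k:=u-j$;\quad $h:=kD$;\quad $e:=\lceil h/\rho\rceil$\\
{\tt DRAW} independently and uniformly\\
\hspace*{6mm} $Z\in R^{k\times u}$ with entries of absolute value at most $q^D$\\
\hspace*{6mm} $\theta\in\kk^k$ with $|\theta-(1,\dots,1)|\le1/2$\\
\hspace*{6mm} $\zeta\in\kk^u$ and $\xi''\in\kk^{N-u}$ in the unit balls\\
$\xi':=x^{-D}\theta Z+x^{-e}\zeta$\\
{\tt OUTPUT} $\xi=(\xi',\xi'')$
\end{algorithm}

\begin{proposition}\label{exc}
Let $\alpha=(U,j,\rho)$ be a demand with $\rho>0$, let $\xi^*$ be independent, let $\mathcal V$ be a finite set of rational subspaces of dimension at least $2$, and let $\eps>0$. There are an open neighbourhood $B$ of $\xi^*$, absolutely continuous finite measures $\mu_D$ on $B$, and integers $e_D\to\infty$ with the following properties. The implied constants do not depend on $D$, $n$ or $X$.
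\begin{itemize}
\item[$(a)$] $\liminf_{D\to\infty}\mu_D(X)\gg\vol(X)$ for every open $X\subseteq B$.
\item[$(b)$] $\sigma_j(U,e_D)\le\rho e_D+O(1)$ for $\mu_D$-almost every $\xi$.
\item[$(c)$] $\mu_D\{\sigma_i(V,n)\le(\Pi_\alpha(V,i)-\eps)n\}\ll q^{-\eps n/2}$ for $V\in\mathcal V$ and $1\le i<v$.
\item[$(d)$] Every ball of radius $q^{-n}$ has $\mu_D$-measure $\ll q^{-(N-j+u\rho-\eps)n}$.
\end{itemize}
\end{proposition}

\begin{proof}
A fixed change of basis of $R^N$ and a fixed scaling of $\xi$ alter each $\sigma_i$ by $O(1)$, and distances and volumes by bounded factors. So we may use the coordinates of Algorithm \ref{alg} and assume $|\xi^*|<1/4$. We may also assume $U\in\mathcal V$. Choose $B$ inside the ball of radius $1/4$ about $0$, and so small that for $\xi\in B$ the form $y\mapsto\xi\cdot y$ has norm $\gg1$ on every nonzero space $C=U\cap V$, $V\in\mathcal V$.

Let $\xi$ be the output of the algorithm and $e_D=e$. Let $\eta>0$ be small in terms of $\eps$ and $N$. The constants in exponents $O(\eta D)$ and $O(\eta n)$ below depend on $N$ only.

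Let $C$ be as above, of dimension $c$. In a fixed basis of $C_R$, the restriction of $Z$ to $C$ is a $k\times c$ matrix with entries $\ll q^D$. It takes each value with probability $\ll q^{-kcD}$. Hence, with probability tending to $1$, all these restrictions satisfy the conclusions of Lemma \ref{matrix} up to constant factors. We then call $Z$ {\it good}.

\medskip\noindent{\it Step 1: The mean number of lattice points.}
Let $V\in\mathcal V$, $C=U\cap V$, $c=\dim C$ and $j'=c-k$. We claim that for $0\le d\le n$
\begin{equation}\label{mean}
\mathbb E\bigl[\#Y_V(n,d);\ Z\text{ good},\ \xi\in B\bigr]\ll q^{O(\eta n)}\bigl(1+q^{vd-n}+q^{j'd-h-(n-e)_+}\bigr),
\end{equation}
where the last term is omitted if $j'\le0$. For $y\in V_R$ with $0<|y|\le q^d$ we estimate the probability that $|\xi\cdot y|\le q^{d-n}$.

Suppose $n\le D$. Take a largest coordinate of $y$, and vary only the corresponding entry of the first row of $Z$, or of $\xi''$. The probability is $\ll q^{d-n}/|y|+q^{-D}\ll q^{d-n}/|y|$, so \eqref{sum} applies.

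Now suppose $n>D$ and fix a good $Z$. Varying $\theta$, $\zeta$ or $\xi''$ bounds the probability by a constant times
\begin{equation}\label{prob}
\frac{q^{d-n}}{\max\bigl(q^{-D}|Zy'|,\ q^{-e}|y'|,\ |y''|\bigr)}.
\end{equation}

Let $c\le k$. Using a fixed complement of $C$ in $V$, write $y=y_C+\tilde y$ with $y_C\in C$ and $|\tilde y|\ll|y''|$. Lemma \ref{matrix}$(i)$ gives
\[q^{-\eta D}|y_C|\ll q^{-D}|Zy_C|\ll q^{-D}|Zy'|+|y''|.\]
The denominator in \eqref{prob} is thus $\gg q^{-\eta D}|y|$, and \eqref{sum} applies again.

Let $c>k$. We distinguish three kinds of vectors.

$\bullet$ {\it Vectors $y\notin C$.} Fix a value of $\xi'$ that occurs in $B$. There are $\ll q^{(v-c)d}$ values of $y''\ne0$. For each of them, $|\xi\cdot y|\le1$ forces $|\xi'\cdot y'|\ll|y''|$. The difference $z$ of two such vectors lies in $C_R$, with $|z|\ll q^d$ and $|\xi\cdot z|\ll|y''|$. By the choice of $B$ there are $\ll q^{(c-1)d}|y''|$ such $z$. Each candidate $y$ has probability $\ll q^{d-n}/|y''|$ over $\xi''$. The total is $\ll q^{vd-n}$.

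$\bullet$ {\it Vectors $y\in C$ with $q^{s-1}<|Zy|\le q^s$.} Here $0\le s\le D+d+O(1)$. By Lemma \ref{matrix}$(ii)$ and \eqref{prob} they contribute
\[\ll q^{O(\eta n)}\bigl(1+q^{j'd+k(s-D)}\,q^{d-n+D-s}\bigr)\ll q^{O(\eta n)}\bigl(1+q^{cd-n}\bigr).\]

$\bullet$ {\it Vectors $y\in C$ with $Zy=0$ and $q^{s-1}<|y|\le q^s$.} Here $0\le s\le d+1$. Since $j'\ge1$, they contribute
\[\ll q^{O(\eta n)}\bigl(1+q^{j's-h}\min(1,q^{d-n+e-s})\bigr)\ll q^{O(\eta n)}\bigl(1+q^{j'd-h-(n-e)_+}\bigr).\]

There are $O(n)$ integers $s$ in the last two cases, so \eqref{mean} follows.

\medskip\noindent{\it Step 2: The measure, and $(a)$.}
Put $n^*=\lceil uh/j\rceil$, so that $D<n^*\le\min(e,N^2D)$. For $V=U$, $n=n^*$ and $d=h/j$, the right side of \eqref{mean} is $\ll q^{O(\eta D)}$. So there is a $\kappa=\kappa(N)$ such that the event
\begin{equation}\label{event}
Z\text{ good},\qquad\xi\in B,\qquad\#Y_U(n^*,h/j)\le q^{\kappa\eta D}
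\end{equation}
differs from $\{\xi\in B\}$ by an event of probability $o(1)$. Let $\mu_D(X)$ be the probability that \eqref{event} holds and $\xi\in X$. The variables $\zeta$ and $\xi''$ make $\mu_D$ absolutely continuous.

As $D\to\infty$, $\xi$ converges in law to $(\theta A,\xi'')$, with $A$ uniform in the unit ball. Given $\theta$ and the last $k-1$ rows of $A$, the vector $\theta A$ is uniform in a ball of radius $|\theta_1|\in[1/2,3/2]$. With positive probability the centre of this ball has norm at most $1/4$. The limit law is therefore $\gg\vol$ on $B$, which proves $(a)$.

\medskip\noindent{\it Step 3: Proof of $(b)$.}
For good $Z$ the kernel $W\subset U$ has dimension $j$. By the pigeonhole principle, $W_R$ has $\gg q^{ud-k(D+d)}=q^{jd-h}$ points of norm at most $q^d$. For large $d$, \eqref{count} then gives $\hgt W\le h+O(1)$. On $W$ we have $\xi\cdot y=x^{-e}\zeta\cdot y'$, so $\ord W\ge e-O(1)$. By \eqref{height},
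\[\sigma_j(U,e)\le\sigma_j(W,e)\le h+O(1)\le\rho e+O(1).\]

\medskip\noindent{\it Step 4: Proof of $(c)$.}
Since $h\ge\rho e-1$, we have $h+(n-e)_+\ge\rho n-1$ for all $n$. For $d=\delta n$, the right side of \eqref{mean} is thus $\ll q^{(\phi+O(\eta))n}$, where $\phi=\max(0,v\delta-1,j'\delta-\rho)$ and the last entry is omitted if $j'\le0$.

If $\rho\ge j'/v$, take $\delta=1/v$. Otherwise take $\delta=\rho/j'$ when $i\le j'$, and $\delta=(1-\rho)/(v-j')$ when $i>j'$. In the first two cases $\phi=0$, and in the third $\phi=v\delta-1$. In each case $0\le\delta\le1$ and $i\delta-\phi\ge\Pi_\alpha(V,i)$. By \eqref{count}, the event in $(c)$ implies $\#Y_V(n,\delta n)\gg q^{(\phi+\eps)n}$. Markov's inequality gives $(c)$.

\medskip\noindent{\it Step 5: Proof of $(d)$.}
We first show that only $\ll q^{O(\eta D)}$ matrices $Z$ contribute to the measure of a given ball of radius $q^{-n^*}$. We may assume that the ball contains a point $\tilde\xi$ satisfying the last condition of \eqref{event}.

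Let $W$ be the kernel of a contributing $Z$. By Lemma \ref{matrix}$(ii)$, $W_R$ has $\ll q^{O(\eta D)}$ points of norm at most $q^{h/j}$. By \eqref{count}, the product of its first $j-1$ minima is $\gg q^{(j-1)h/j-O(\eta D)}$. As $\hgt W\le h+O(1)$, the space $W$ is spanned by lattice vectors with $|y|\ll q^{h/j+O(\eta D)}$. These satisfy $|\tilde\xi\cdot y|\ll q^{-n^*}|y|$, because $e\ge n^*$. By \eqref{event} and \eqref{count} for $\tilde\xi$, there are $\ll q^{O(\eta D)}$ such vectors in $U_R$. This leaves $\ll q^{O(\eta D)}$ choices for $W$.

Fix one good $Z_0$ with kernel $W$, and let $g$ be the gcd of its maximal minors. Each row of another $Z$ with this kernel is $zZ_0$ for some $z\in\kk^k$. Cramer's rule gives $gz\in R^k$, and the first $k$ columns give $|z|\ll q^{\eta D}$. So each $W$ belongs to $\ll q^{O(\eta D)}$ matrices, as required.

Now take a ball of radius $q^{-n}$ with $n\ge n^*$. Each $Z$ has probability $\ll q^{-uh}$. Given a good $Z$, three conditions are necessary for $\xi$ to lie in the ball. The condition on $\xi''$ has probability $\ll q^{-(N-u)n}$. The restriction of $\zeta$ to $W$ is prescribed up to $O(q^{e-n})$, which has probability $\ll q^{-j(n-e)_+}$. Given $\zeta$, the first $k$ columns prescribe $\theta$ up to $O(q^{\eta D-n})$. With $t=\min(n,e)$, the ball therefore has measure
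\[\ll q^{O(\eta D)}\,q^{-Nn+jt-uh}.\]
Since $jt-uh\le(j-u\rho)t+u\le(j-u\rho)n+u$, this proves $(d)$ for $n\ge n^*$.

For $n=n^*$ the displayed bound is $\ll q^{O(\eta D)-Nn^*}$. Covering by balls of that size gives $\ll q^{O(\eta D)-Nn}$ for $D<n<n^*$. For $n\le D$, varying $\xi''$ and the first row of $Z$ gives $\ll q^{-Nn}$.
\end{proof}

For a nonempty countable set $\mathcal D$ of demands we put
\[\Psi(V,i)=\inf_{\alpha\in\mathcal D}\Pi_\alpha(V,i),\qquad\Delta=\sup_{(U,j,\rho)\in\mathcal D}(j-u\rho)\in[0,M].\]
The balls $A_n$ in the next theorem are needed only for Section 5.

\begin{theorem}\label{glue}
Let $0<\gamma<N-\Delta$, and let $A_1,A_2,\dots$ be balls whose radii satisfy $\sum r_n^\gamma<\infty$. Every ball $B_0\subset\kk^N$ contains an independent $\xi$ that is interior to only finitely many $A_n$ and satisfies
\[\psi_i(V)=\Psi(V,i)\quad\text{for all $V$ and }1\le i<v.\]
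\end{theorem}

\begin{proof}
Replace each demand $(U,j,0)$ by the demands $(U,j,1/l)$, $l\ge N$. This changes neither $\Psi$ nor $\Delta$. List the demands as $\alpha_1,\alpha_2,\dots$ and the pairs $(V,i)$ as $(V_1,i_1),(V_2,i_2),\dots$, each infinitely often. List the nonzero vectors of $R^N$ as $y_1,y_2,\dots$. Define open sets
\[X_{0,n}=\kk^N\setminus A_n,\qquad X_{s,n}=\{\xi:\sigma_{i_s}(V_s,n)>(\Psi(V_s,i_s)-1/s)n\}\quad(s\ge1).\]
Since $\gamma<N$ and $\Psi(V,i)\le i/v$, Proposition \ref{typ} gives
\begin{equation}\label{tail}
\sum_n\vol(B_0\setminus X_{s,n})<\infty\qquad\text{for every }s\ge0.
\end{equation}

We construct balls $B_0\supseteq B_1\supseteq\cdots$ and integers $n_0,n_1,\dots$ such that
\[\Omega_s=B_s\cap\bigcap_{t\le s}\ \bigcap_{n\ge n_t}X_{t,n}\]
has positive volume. For $s\ge1$ and $\alpha_s=(U,j,\rho)$, we also require that $B_s$ has radius at most $1/s$ and that, for some $e\ge s$, all its points satisfy
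\begin{equation}\label{stage}
\xi\cdot y_s\ne0,\qquad\sigma_j(U,e)<(\rho+1/s)e.
\end{equation}

The integer $n_0$ exists by \eqref{tail}. Suppose $\Omega_{s-1}$ is constructed. Choose an independent $\xi^*$ in the interior of $B_{s-1}$, all of whose neighbourhoods meet $\Omega_{s-1}$ in positive volume. Almost every point of $\Omega_{s-1}$ will do. Apply Proposition \ref{exc} to $\alpha_s$, $\xi^*$, $\mathcal V=\{V_1,\dots,V_{s-1}\}$ and $\eps=\min(1/s,N-\Delta-\gamma)$. Shrink $B$ so that $B\subseteq B_{s-1}$.

For every $l$, the open set $B\cap\bigcap_{t<s}\bigcap_{n_t\le n\le l}X_{t,n}$ contains $B\cap\Omega_{s-1}$. By $(a)$, the lower limit of its $\mu_D$-measure is at least a positive number that does not depend on $l$. By $(c)$, $(d)$ and $\Psi\le\Pi_{\alpha_s}$,
\[\sum_{t<s}\sum_{n>l}\mu_D(B\setminus X_{t,n})\to0\qquad(l\to\infty),\]
uniformly in $D$. Choosing first $l$ and then $D$ large, we obtain $\mu_D(B\cap\Omega_{s-1})>0$.

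By $(b)$ and absolute continuity, for large $D$ the open subset of $B$ defined by \eqref{stage} with $e=e_D$ meets $\Omega_{s-1}$ in positive volume. So does some small ball $B_s$ inside it. Now \eqref{tail} provides $n_s$. This completes the induction.

Let $\xi$ be the common point of the balls $B_s$. By \eqref{stage} it is independent and meets every demand. Lemmas \ref{nec} and \ref{side} give $\psi_i(V)\le\Psi(V,i)$. Moreover, $\xi$ is a limit of points of the sets $\Omega_s$, so it lies in the closure of $X_{t,n}$ whenever $n\ge n_t$. For $t\ge1$ this gives $\psi_i(V)\ge\Psi(V,i)$. For $t=0$ it gives the assertion on the $A_n$.
\end{proof}

\begin{theorem}\label{main}
The following hold over every finite field in case {\rm(F)}, and in case {\rm(R)}.

$(i)$ An array belongs to some independent $\xi\in\kk^N$ if and only if it is admissible.

$(ii)$ A family $(I_T,S_T)_T$ belongs to some independent multisequence, respectively to some independent real vector $(1,G_1,\dots,G_M)$, if and only if it satisfies \eqref{tri}, \eqref{mono} and \eqref{link}.
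\end{theorem}

\begin{proof}
Necessity was shown in Section 3.

$(i)$ Let $\mathcal D$ consist of all $(U,j,\psi_j(U))$ with $1\le j<u$. By Lemma \ref{side} and $\Pi_\alpha(U,j)=\rho$, the array $\Psi$ is the given one. Apply Theorem \ref{glue}.

$(ii)$ Let $\mathcal D$ consist of all $(U_T,|T|,I_T)$ and $(U_T,1,1-S_T)$. These are demands by \eqref{tri}. Fix a nonempty $T'$ and put $K=|T'|$. We must check, for every $\alpha\in\mathcal D$, that
\[\Pi_\alpha(U_{T'},1)\ge1-S_{T'},\qquad\Pi_\alpha(U_{T'},K)\ge I_{T'}.\]
The entries $i/v$ in the definition of $\Pi_\alpha$ satisfy this by \eqref{tri}. It remains to consider the other entries, for $j'\ge1$.

For $\alpha=(U_T,|T|,I_T)$ we have $j'=|P|$ with $P=T\cap T'$. By \eqref{tri}, \eqref{mono} and \eqref{link},
\begin{gather*}
\frac{I_T}{|P|}\ge\frac{I_P}{|P|}\ge1-S_P\ge1-S_{T'},\\
1-\frac{1-I_T}{K+1-|P|}\ge1-\frac{1-I_P}{K+1-|P|}\ge I_{T'}.
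\end{gather*}
For $\alpha=(U_T,1,1-S_T)$, the condition $j'\ge1$ means $T\subseteq T'$, and then $j'=1$. Here $1-S_T\ge1-S_{T'}$ and $1-S_T/K\ge1-S_{T'}/K\ge I_{T'}$.

The two demands belonging to $T'$ give equality. Apply Theorem \ref{glue} in a small ball about $(1,0,\dots,0)$, put $G_m=\xi_m/\xi_0$, and use Proposition \ref{dict}.
\end{proof}

For example, let $M\ge2$ and let every proper sub-multisequence be typical, that is, $I_T=S_T=|T|/(|T|+1)$. Then \eqref{link} follows from \eqref{tri}. The pair $(I,S)$ of the whole multisequence can be any point of its triangle with $I\ge(M-1)/M$, and no other point.

\section{Measures and Hausdorff Dimensions}

For a family satisfying \eqref{tri}, \eqref{mono} and \eqref{link}, let $\mathcal A$ be the set of independent multisequences with that family.

{\it Measure}: By Niederreiter and Wang \cite{NW}, or by Proposition \ref{typ}, $\mathcal A$ has full measure if $I_T=S_T=|T|/(|T|+1)$ for all $T$. Otherwise it is a null set.

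{\it Hausdorff dimension}: We write $\dim_H$ for Hausdorff dimension in $\kk^N$ or $\kk^M$. Following \cite{VC}, $D_H(\mathcal A)$ is the dimension of the subset of $[0,1]$ obtained by reading each multisequence as an expansion in base $q^M$. Prefixes of length $n$ correspond to intervals of length $q^{-Mn}$, so $D_H=\dim_H/M$.

\begin{theorem}\label{dim} $($Hausdorff Dimension$)$

$(i)$ Let $\mathcal D$ be a nonempty countable set of demands, in case {\rm(F)} or {\rm(R)}. In every ball of $\kk^N$, the independent $\xi$ that meet all demands form a set of dimension $N-\Delta$. So do those with array exactly $\Psi$. In particular, the independent $\xi$ with a given admissible array form a set of dimension
\[N-\sup_{U,j}\bigl(j-u\,\psi_j(U)\bigr).\]

$(ii)$ For every family satisfying \eqref{tri}, \eqref{mono} and \eqref{link},
\[D_H(\mathcal A)=1-\frac1M\max_T\max\bigl(|T|-(|T|+1)I_T,\ (|T|+1)S_T-|T|\bigr).\]
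\end{theorem}

\begin{proof}
$(i)$ The second set is contained in the first. Suppose that its part in some ball has dimension less than $\gamma$, where $0<\gamma<N-\Delta$. Then there are balls $A_n$ with $\sum r_n^\gamma<\infty$ such that each point of this part is interior to infinitely many of them. This contradicts Theorem \ref{glue}.

For the upper bound, take $(U,j,\rho)\in\mathcal D$ and $\rho<\rho'<1$, and let $\psi_j(U)\le\rho$. For infinitely many $n$, vectors attaining the first $j$ minima of $U_R$ span a space $W$ with $\sigma_j(W,n)\le\rho'n$. Put $t=\lfloor\min(n,\ord W)\rfloor$. By \eqref{height}, $\hgt W+n-t\le\rho'n+O(1)$. Hence
\[t\ge(1-\rho')n-O(1),\qquad\hgt W\le\rho't+O(1),\qquad\ord W\ge t.\]
Counting the vectors that attain the minima of $W_R$ shows that $U$ has $\ll t^jq^{u\rho't}$ rational subspaces of dimension $j$ with this bound on the height. For each of them, the points of a fixed ball with $\ord W\ge t$ lie within $O(q^{-t})$ of a subspace of dimension $N-j$. They are covered by $\ll q^{(N-j)t}$ balls of radius $q^{-t}$. Every $\xi$ in question is covered for infinitely many $t$, so the dimension is at most $N-j+u\rho'$. Let $\rho'\to\rho$ and take the infimum over $\mathcal D$.

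$(ii)$ Take the demands from the proof of Theorem \ref{main}$(ii)$. The set of independent $\xi$ with the given family lies between the two sets of $(i)$, and it is invariant under nonzero scalars. The map $(\xi_0,G)\mapsto\xi_0\cdot(1,G)$ is locally bi-Lipschitz for $\xi_0\ne0$, and forming the product with a ball of $\kk$ raises $\dim_H$ by one. Thus $\dim_H\mathcal A=M-\Delta$.
\end{proof}

As an example in case (R), let $\tau_1,\dots,\tau_M\in[2,\infty]$ and take the demands $(U_{\{m\}},1,1/\tau_m)$. Then $\Psi(U_{\{m\}},1)=1/\tau_m$. The vectors $G\in\rr^M$ with $(1,G)$ dependent lie on countably many hyperplanes. So the vectors whose coordinates have irrationality exponents exactly $\tau_1,\dots,\tau_M$ form a set of dimension $M-1+2/\max_m\tau_m$. The lower bound $M-1$ was conjectured in \cite{Sch2}. For products of the larger limsup sets, compare \cite{WW}.

\section*{Conclusion}

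For independent multisequences, the triangles of \cite{VC}, monotonicity and inequality \eqref{link} describe all joint values of the lower and upper normalized linear complexities of the sub-multisequences. The range is a polytope that does not depend on $q$, and it also describes the two classical exponents of all subvectors of an independent real vector. For the intermediate exponents of all rational projections, the only restrictions are the Schmidt--Laurent inequalities and interlacing. In each case, the Hausdorff codimension of a joint level set is the supremum of the codimensions required by the single exponents. Uniform exponents are not treated here.

\end{document}
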